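# Persistent Excitation as a Delay Line: A Bode Integral for Worst-Case Learning of Time-Varying Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how accurately a time-varying parameter can be learned when the guarantee must cover every regressor of norm at most one with excitation window $T$ and level $\mu$. Accuracy is specified by an arbitrary nondecreasing bound $S(\omega)$ on the error caused by parameter variation at frequency $\omega$. The pair $(T,\mu)$ defines a critical delay $h_*=\pi/\Omega_*$. For every $h>h_*$, an explicit learner reproduces the accuracy of any linear predictor built from the unmeasured values $\theta(t-h),\theta(t-2h),\dots$, with a loss factor independent of the predictor and its order. For every $h<h_*$, no learner, linear or nonlinear, improves on these predictors by more than a constant factor. This converse assumes $p\ge p_0(T,\mu)$ parameters and at least $p-1$ measured channels, with $p_0=2$ when $\mu<T/2$. In these dimensions, the Bode-type condition $\int_0^{\Omega_*}\log S\,d\omega\ge0$ is therefore necessary and sufficient for attaining $S$, up to an arbitrarily small change of the upper limit and a constant factor that depends on this change. The same results give the exact growth rate of the best error constant under a bounded $r$th derivative, and the exact disturbance and convergence exponents for parameters band-limited below $\Omega_*$.

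## 1. Introduction

For constant parameters, adaptive estimation has a settled answer: persistent excitation (PE) of the regressor gives exponential convergence (Ioannou and Sun, 2012). When the parameters move, PE still guarantees a bounded error, whose size depends on both the motion and the estimator. The designer then needs to know which accuracy specifications can be met at all, and how to meet them.

Most of the literature analyzes particular estimators. Gradient and least-squares laws have errors proportional to the parameter rate (Middleton and Goodwin, 1988; Guo and Ljung, 1995; Gaudio et al., 2022). Local polynomial models reduce the error for smoother motions (Joensen et al., 2000; Na et al., 2015; Diget and Sloth, 2023). Frequency responses have been assigned to tracking algorithms by averaging over stationary random regressors (Niedźwiecki, 2000; Lindbom et al., 2001), and uncertainty principles are known for identifying slowly varying impulse responses (Zames et al., 1994). Closest to this paper, Yuan and Zhou (2026) insert one delayed difference into the adaptive law. Under PE and a small-gain condition, their error is governed by $\ddot\theta$ instead of $\dot\theta$. They leave systematic synthesis open. Their result also prompts the question of how much more can be gained from further delays, and where the gain must stop.

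In linear feedback and filtering, questions of this kind are answered by Bode's sensitivity integral (Bode, 1945; Seron et al., 1997), which Stein (2003) interprets over a finite available bandwidth. That theory does not apply directly here. The regressor varies arbitrarily in time, the learner may be nonlinear, and the data are continuous, so the problem contains no visible bandwidth. We show that PE supplies one. In the worst case, a PE regressor is worth as much as a delay line that reveals $\theta(t-h_*),\theta(t-2h_*),\dots$, where $h_*$ depends only on the excitation constants. The attainable specifications are consequently governed by

$$\int_0^{\Omega_*}\log S(\omega)\,d\omega\ge0,\qquad \Omega_*=\pi/h_*. \tag{1}$$

The paper makes three contributions. First, it gives a learning law that realizes any tapped-delay predictor with spacing $h>h_*$ from PE data, in all dimensions and with no stability test. Second, under a dimension condition, it proves that every learner is matched within a constant factor by such a predictor with any spacing $h<h_*$. For nondecreasing $S$, condition (1) is then necessary and sufficient, up to a constant factor and an arbitrarily small change of $\Omega_*$. Third, under the same condition, it derives exact asymptotic performance limits. For example, the best constant in a bound $\|\hat\theta-\theta\|\le K_r\|\theta^{(r)}\|_\infty$ satisfies $K_r^{1/r}\to e/\Omega_*$.

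Several ingredients are classical. Lemma 1(a) is the large-sieve argument of Donoho and Logan (1992) with a matrix weight, and Lemma 2 is Szegő's extremal theorem (Grenander and Szegő, 1958). The last step of the converse is the usual duality of optimal recovery (Micchelli and Rivlin, 1977). The learner is a weighted basis-function estimator (Niedźwiecki, 2000) with a special window and basis. To our knowledge, the two reductions between PE and a delay line, with constants independent of the order, are new.

Section 2 formulates the problem, and Section 3 presents the learner and the theorems. Section 4 treats specific parameter classes, and Section 5 concludes.

*Notation.* The symbol $\|\cdot\|$ is the Euclidean or induced matrix norm, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the usual signal norms. The imaginary unit is $j$, and $\mathcal Fg(\omega)=\int g(s)e^{-j\omega s}ds$. The space $PW_\Omega$ consists of the functions in $L_2(\mathbb R)$ whose transform vanishes outside $[-\Omega,\Omega]$. The functions

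$$\sigma_k(s)=\frac{\sin\pi(s-k)}{\pi(s-k)},\qquad k\in\mathbb Z,$$

are orthonormal. They satisfy $\sum_k\sigma_k(s)^2=1$ and $\mathcal F\sigma_k(\xi)=e^{-jk\xi}\mathbf 1_{|\xi|\le\pi}$. The set $\mathcal C_N$ consists of the real polynomials $c(z)=\sum_{k=0}^Nc_kz^k$ with $c_0=1$, and $\|c\|$ is the norm of the coefficient vector.

## 2. Problem and Objective Statement

The plant is

$$\dot x(t)=f(x(t),u(t),t)+\Phi(t)\theta(t)+d(t),\qquad t\ge0. \tag{2}$$

The state $x\in\mathbb R^n$, the input $u$, the map $f$ and the regressor $\Phi\in\mathbb R^{n\times p}$ are known. The parameter $\theta\in\mathbb R^p$ and the bounded disturbance $d$ are unknown. We treat $\Phi$ as a given signal, so the information about $\theta$ is carried by

$$y=\dot x-f=\Phi\theta+d.$$

Remark 1 explains why $\dot x$ need not be measured.

**Assumption 1.** The regressor is measurable, $\|\Phi(t)\|\le1$, and for given constants $0<\mu<T$,

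$$\int_t^{t+T}\Phi^\top(\tau)\Phi(\tau)\,d\tau\succeq\mu I_p,\qquad t\ge0. \tag{3}$$

Such regressors are called *admissible*. The unit bound is a normalization, obtained by rescaling $y$.

A *learner with memory $H$* is any deterministic rule that computes $\hat\theta(t)$ from $t$, the regressor, and the values of $y$ on $[t-H,t]$. It may be nonlinear and may know the future of $\Phi$. A recursive estimator started at time zero has memory $t$ at time $t$. We write $e_\theta=\hat\theta-\theta$.

A *specification* is a nondecreasing function $S:[0,\infty)\to[0,\infty]$. Define

$$\|\theta\|_S=\inf\left\{\int S\,d|m|\ :\ \theta(t)=\operatorname{Re}\int_{[0,\infty)}e^{j\omega t}\,dm(\omega)\right\}, \tag{4}$$

where $m$ ranges over finite $\mathbb C^p$-valued measures. A learner *meets $S$ at time $t$* if, for $d=0$,

$$\|e_\theta(t)\|\le\|\theta\|_S\quad\text{for all admissible }\Phi\text{ and all }\theta. \tag{5}$$

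For a linear learner, this says that a unit sinusoid of frequency $\omega$ causes an error of at most $S(\omega)$. We call $S$ *attainable* if, for every $\epsilon>0$, some learner meets $S+\epsilon$ at all sufficiently large times. This allows transients that vanish uniformly. Conventional error bounds have the form $S=K\omega$, and the bound of Yuan and Zhou (2026) has the form $S=K\omega^2$.

Our benchmark is an ideal delay line. If the values $\theta(t-kh)$, $k\ge1$, were available, any $c\in\mathcal C_N$ would define the predictor $-\sum_{k\ge1}c_k\theta(t-kh)$. This predictor meets $S$ exactly when

$$|c(e^{j\omega h})|\le S(\omega),\qquad 0\le\omega\le\pi/h. \tag{6}$$

The objective is to characterize the attainable specifications and to construct learners that meet them.

## 3. Main Results

Define

$$\Lambda(\Omega)=\sup\Big\{\min_{|\omega|\le\Omega}|\mathcal Fg(\omega)|^2:\ g\in L_2([0,T];\mathbb C),\ \|g\|_2=1\Big\}, \tag{7}$$

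$$\Omega_*=\sup\{\Omega>0:\Lambda(\Omega)>T-\mu\},\qquad h_*=\pi/\Omega_*. \tag{8}$$

The function $\Lambda$ is positive and nonincreasing. It tends to $T$ as $\Omega\to0$, and Parseval's identity gives $\Lambda(\Omega)\le\pi/\Omega$. Hence $0<\Omega_*<\infty$. Problem (7) is the Beurling–Selberg extremal problem used by Donoho and Logan (1992), and Littmann (2013) evaluated it for all $\Omega T$. For $\mu<T/2$, we verify below that $\Omega_*$ is the unique solution of

$$\frac{\sin\Omega_*T}{\Omega_*T}=1-\frac{2\mu}{T},\qquad 0<\Omega_*T<\pi. \tag{9}$$

In particular, $\Omega_*\sim\sqrt{12\mu/T^3}$ as $\mu/T\to0$.

Given a delay $h$, taps $c\in\mathcal C_N$ and an integer $D\ge1$, the proposed learning law is

$$w(s)=\sum_{k=0}^N(-1)^kc_k\sigma_k(s),\qquad \Psi_t(s)=\big[\sigma_0(s)\Phi(t-hs)\ \ \cdots\ \ \sigma_N(s)\Phi(t-hs)\big], \tag{10a}$$

$$G(t)=\int_0^{N+D}\Psi_t^\top(s)\Psi_t(s)\,ds, \tag{10b}$$

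$$\hat\theta(t)=[\,I_p\ \ 0\ \cdots\ 0\,]\,G(t)^{-1}\int_0^{N+D}\Psi_t^\top(s)\,w(s)\,y(t-hs)\,ds. \tag{10c}$$

The learner multiplies the stored data by the window $w$, fits a finite cardinal series by least squares, and returns its first coefficient. Its memory is $(N+D)h$. The values of the taps enter only through $w$.

For the analysis, fix $t$ and put $\vartheta(s)=\theta(t-hs)$. The difference between $w\vartheta$ and its cardinal interpolant is

$$\rho(s)=w(s)\vartheta(s)-\sum_{k=0}^N(-1)^kc_k\vartheta(k)\sigma_k(s)=\frac{\sin\pi s}{\pi}\sum_{k=0}^Nc_k\frac{\vartheta(s)-\vartheta(k)}{s-k}. \tag{11}$$

The first coefficient of the interpolant is $c_0\vartheta(0)=\theta(t)$. Substituting (11) into (10c) gives the error equation

$$e_\theta(t)=[\,I_p\ \ 0\ \cdots\ 0\,]\,G(t)^{-1}\int_0^{N+D}\Psi_t^\top(s)\big[\Phi(t-hs)\rho(s)+w(s)d(t-hs)\big]ds. \tag{12}$$

The first lemma describes what happens on either side of $\Omega_*$.

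**Lemma 1.** *(a) For each $\Omega<\Omega_*$ there is $\alpha\in(0,1)$, depending only on $T,\mu,\Omega$, such that*

$$\int_J\|\Phi\psi\|^2+\int_{\mathbb R\setminus J}\|\psi\|^2\ge\alpha\|\psi\|_2^2 \tag{13}$$

*for every admissible $\Phi$, every interval $J\subset[0,\infty)$, and every $\mathbb R^p$-valued $\psi\in PW_\Omega$.*

*(b) There is an even integer $p_0=p_0(T,\mu)$ with the following property. For each $\Omega>\Omega_*$ there are frequencies $|\omega_l|<\Omega$, weights $\nu_l\ge0$ with sum one, and $\lambda<T-\mu$, such that*

$$v(t)=\operatorname{col}_{1\le l\le p_0/2}\big(\sqrt{\nu_l}\cos\omega_lt,\ \sqrt{\nu_l}\sin\omega_lt\big)\quad\text{satisfies}\quad\int_t^{t+T}vv^\top\preceq\lambda I,\quad t\in\mathbb R. \tag{14}$$

*(c) If $\mu<T/2$, then (9) holds and one can take $p_0=2$.*

*Proof.* (a) Choose $g$ in (7) with $\lambda_0=\min_{|\omega|\le\Omega}|\mathcal Fg|^2>T-\mu$. Dividing transforms, write $\psi=g*\psi_0$ with $\|\psi_0\|_2^2\le\|\psi\|_2^2/\lambda_0$. Let $R=I-\Phi^\top\Phi$ on $J$ and $R=0$ elsewhere. Then $R\succeq0$, and (3) gives $\int_\tau^{\tau+T}R\preceq(T-\mu)I$ for all real $\tau$. By Cauchy–Schwarz and Fubini,

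$$\int\psi^\top R\psi\le\int\!\!\int_0^T\|R^{1/2}(t)\psi_0(t-s)\|^2ds\,dt=\int\psi_0^*(\tau)\Big[\int_\tau^{\tau+T}R\Big]\psi_0(\tau)\,d\tau\le\frac{T-\mu}{\lambda_0}\|\psi\|_2^2.$$

This is (13) with $\alpha=1-(T-\mu)/\lambda_0$.

(b) Let $\Lambda_*=\Lambda(\Omega_*)$ and $J_*=[-\Omega_*,\Omega_*]$. Each $\mathcal Fg$ is continuous, so (8) forces $\Lambda_*\le T-\mu$.

We use Akhiezer's theorem (Boas, 1954, Theorem 7.5.1): an entire function of exponential type at most $T$ that is nonnegative and integrable on $\mathbb R$ equals there the squared modulus of an entire function of type at most $T/2$. Together with the Paley–Wiener theorem, this shows that the functions $|\mathcal Fg|^2$ in (7) form a convex set. In $C(J_*)$, this set is disjoint from the open convex set of functions with minimum above $\Lambda_*$. Separating the two sets gives a probability measure $\nu$ on $J_*$ such that

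$$Q_\nu(g):=\int|\mathcal Fg|^2d\nu\le\Lambda_*\|g\|_2^2,\qquad g\in L_2[0,T].$$

A weak limit $g_*$ of a maximizing sequence in (7) has $\|g_*\|_2\le1$ and $|\mathcal Fg_*|^2\ge\Lambda_*$ on $J_*$. Hence $\nu$ is carried by the zeros in $J_*$ of $|\mathcal Fg_*|^2-\Lambda_*$. This function is real-analytic and nonconstant, so $\nu$ has a finite number $L$ of atoms. The form $Q_\nu$ thus has rank at most $L$.

Choose distinct $\xi_0,\dots,\xi_L$ with $|\xi_i|<\Omega-\Omega_*$, and let $\nu'$ be the average of the translates of $\nu$ by these numbers. Then $Q_{\nu'}(g)$ is the average of the values $Q_\nu(ge^{-j\xi_is})$. Its norm $\lambda\le\Lambda_*$ is attained at some unit vector $g$. If $\lambda=\Lambda_*$, the $L+1$ linearly independent functions $ge^{-j\xi_is}$ would all be eigenfunctions of $Q_\nu$ with eigenvalue $\Lambda_*>0$. This contradicts the rank bound, so $\lambda<T-\mu$.

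Build $v$ from the $L(L+1)$ atoms of $\nu'$, listed with repetition, so that $p_0=2L(L+1)$. For real $g$,

$$\Big\|\int_0^Tg(s)v(t+s)\,ds\Big\|^2=Q_{\nu'}(g)\le\lambda\|g\|_2^2.$$

Passing to the adjoint operator gives (14).

(c) Let $0<\Omega T\le\pi$ and $v=(\cos\Omega t,\sin\Omega t)^\top$. The largest eigenvalue of $\int_t^{t+T}vv^\top$ is $\lambda_\Omega=T/2+\sin(\Omega T)/(2\Omega)$. The average of $|\mathcal Fg(\pm\Omega)|^2$ equals $\|\int_0^Tgv\|^2$, so $\Lambda(\Omega)\le\lambda_\Omega$. The unit vector $g=\lambda_\Omega^{-1/2}\cos\Omega(s-T/2)$ gives equality, because $\cos\omega s\ge\cos\Omega s\ge0$ for $|\omega|\le\Omega$ and $|s|\le T/2$. Since $\lambda_\Omega$ decreases strictly from $T$ to $T/2$, equation (9) follows. The same planar $v$, with a frequency slightly above $\Omega_*$, satisfies (14). ∎

**Theorem 1 (every predictor yields a learner).** *Let $h>h_*$. There are $C\ge1$ and an integer $D$, depending only on $T,\mu,h$, such that the following holds for all $n,p,N$, all $c\in\mathcal C_N$, all admissible $\Phi$, all continuous $\theta$, and all $t\ge(N+D)h$:*

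$$C^{-2}I\preceq G(t)\preceq I, \tag{15}$$

$$\|e_\theta(t)\|\le C\big(\|\rho\|_{L_2[0,N+D]}+\|c\|\,\|d\|_\infty\big). \tag{16}$$

*If $c$ satisfies (6) for a specification $S$, then the learner (10) meets $\sqrt2\,CS$ at all such times.*

*Proof.* There are three steps.

*Step 1: A band-limited cutoff.* Inequality (13) involves the whole line, whereas the data end at lag zero. We remove this obstacle with a multiplier. Choose $\eta\in(0,\pi]$ with $\Omega=(\pi+\eta)/h<\Omega_*$. Take $\alpha$ from Lemma 1(a), and put $\epsilon=\alpha/32$.

The restrictions of real functions in $PW_{\eta/2}$ are dense in real $L_2(-\infty,0)$. Indeed, a function supported on that half-line and orthogonal to them has a transform that vanishes on an interval. This transform is the boundary value of a Hardy-class function, so it vanishes identically. Approximating $\epsilon^{-1/2}\mathbf 1_{[-\epsilon,0]}$ and normalizing, we obtain a real $b\in PW_{\eta/2}$ with

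$$\int_{-\infty}^0b^2=1,\qquad\int_{-\infty}^{-\epsilon}b^2\le\epsilon.$$

Let $M=\|b\|_2^2$, and choose an integer $D\ge1$ with $\int_{D-1}^\infty b^2\le\epsilon$. None of these choices depends on $N$.

Define $\chi(s)=\int_{s-N-1}^sb^2$. Its spectrum lies in $[-\eta,\eta]$, and it satisfies:

- $0\le\chi\le M$ on $\mathbb R$;
- $\chi\ge1-\epsilon\ge1/2$ on $[0,N]$;
- $\chi\le1$ on $[-\epsilon,0]$;
- $\chi\le\epsilon$ outside $[-\epsilon,N+D]$.

*Step 2: Uniform conditioning.* Let $z=\operatorname{col}(z_0,\dots,z_N)$ be a unit vector, and put $\psi=\sum_kz_k\sigma_k$. Then $\|\psi\|_2=1$, $\|\psi\|_\infty\le1$, and

$$z^\top G(t)z=\int_0^{N+D}\|\Phi(t-hs)\psi(s)\|^2ds\le1.$$

The product $\chi\psi$ lies in $PW_{\pi+\eta}\subset PW_{2\pi}$. The sampling theorem gives

$$\|\chi\psi\|_2^2=\frac12\sum_{k\in\mathbb Z}\|(\chi\psi)(k/2)\|^2\ge\frac12\sum_{k=0}^N\chi(k)^2\|z_k\|^2\ge\frac18.$$

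The energy of $\chi\psi$ outside $[0,N+D]$ is at most $\epsilon\|\psi\|_\infty^2+\epsilon^2\|\psi\|_2^2\le2\epsilon$. Apply (13) to $\chi\psi$, after the change of variable $\tau=t-hs$. This yields

$$M^2z^\top G(t)z+2\epsilon\ge\alpha/8.$$

Thus (15) holds with $C=4M/\sqrt\alpha$.

The least-squares operator $\zeta\mapsto G^{-1}\int\Psi_t^\top\zeta$ has norm $\lambda_{\min}(G)^{-1/2}\le C$. Since $\|w\|_2=\|c\|$, equation (12) gives (16).

*Step 3: Frequency response.* Let $\rho_\phi$ denote (11) for $\vartheta(s)=e^{j\phi s}$, with $\phi\ge0$. The first expression in (11) gives

$$\mathcal F\rho_\phi(\xi)=c\big(-e^{j(\phi-\xi)}\big)\big[\mathbf 1_{|\xi-\phi|\le\pi}-\mathbf 1_{|\xi|\le\pi}\big].$$

For $\phi\le2\pi$, the bracket has modulus one on $[-\pi,-\pi+\phi]$ and $[\pi,\pi+\phi]$, and it vanishes elsewhere. On each of these intervals, the argument of $c$ runs over the arc $\{e^{j\beta}:0\le\beta\le\phi\}$. For $\phi>2\pi$, the support consists of two full periods. Therefore

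$$\|\rho_\phi\|_2^2=\frac1\pi\int_0^{\min(\phi,2\pi)}|c(e^{j\beta})|^2d\beta. \tag{17}$$

The integrand is even and $2\pi$-periodic, and $S$ is nondecreasing. Hence (6) implies $\|\rho_{\omega h}\|_2\le\sqrt2S(\omega)$ for every $\omega\ge0$. Superposition in (4) and Minkowski's inequality give $\|\rho\|_2\le\sqrt2\|\theta\|_S$. The last claim now follows from (16). ∎

The converse needs enough dimensions to contain the motion (14).

**Assumption 2.** The dimensions satisfy $p\ge p_0(T,\mu)$ and $n\ge p-1$.

For $\mu<T/2$, this includes a single measured channel with two parameters. Remark 3 treats one channel with more parameters.

**Theorem 2 (every learner yields a predictor).** *Let Assumption 2 hold and let $0<h<h_*$. There are $C'\ge1$ and an integer $D'$, depending only on $T,\mu,h$, with the following property. Suppose that a learner with memory $H$ meets a specification $S$ at some time $t\ge H$. Then, for $N=\lceil H/h\rceil+D'$, some $c\in\mathcal C_N$ satisfies*

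$$|c(e^{j\omega h})|\le C'S(\omega),\qquad0\le\omega\le\pi/h. \tag{18}$$

*It suffices that the learner satisfy (5) for smooth admissible regressors with bounded derivative.*

*Proof.* If $\Phi\theta=0$ on $[t-H,t]$, the learner returns the same estimate for $\theta$ and $-\theta$. Hence, for admissible $\Phi$,

$$\Phi\theta=0\text{ on }[t-H,t]\quad\Longrightarrow\quad\|\theta(t)\|\le\|\theta\|_S. \tag{19}$$

This is the only property of the learner that we use. The plan is to turn every scalar signal that vanishes at the $N$ delayed instants into a parameter that one fixed regressor cannot see.

*Step 1: A rational function with a prescribed direction.* Apply Lemma 1(b) with $\Omega=\pi/h$, and pad $v$ with zeros to dimension $p$. Put $V(\zeta)=v(t-h\zeta)$. Then $\|V\|=1$ on $\mathbb R$. For some $\eta\in(0,\pi/2]$ independent of $t$,

$$\|V(\zeta)\|\le e^{(\pi-2\eta)|\operatorname{Im}\zeta|},\qquad\zeta\in\mathbb C.$$

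Fix $\epsilon\in(0,1/4]$ with $\lambda+2\epsilon T<T-\mu$.

We use an auxiliary function in the manner of Carleman's continuation formulas (Aizenberg, 1993). For $R>0$, let

$$A(z)=\exp\Big(\frac{2\eta}{\pi}z\log\big(1+R/z\big)\Big),\qquad A(0)=1.$$

It is analytic for $\operatorname{Re}z>0$ and continuous for $\operatorname{Re}z\ge0$. It has three properties:

- $|A(z)|\le e^R$, because $|\log(1+z')|\le|z'|$ when $\operatorname{Re}z'\ge0$.
- $|A(j\xi)|=\exp\big(\frac{2\eta}\pi|\xi|\arctan(R/|\xi|)\big)\le e^{\eta|\xi|}$ for real $\xi$.
- $A$ is increasing on the positive axis, and $A(1/2)=(1+2R)^{\eta/\pi}$.

Choose $R$ so that $A(1/2)\ge18/(\eta\epsilon)$, and then choose an integer $D'\ge e^R$. Define

$$\varphi(\zeta)=\frac{\pi\zeta}{\sin\pi\zeta}\,\frac{A(\zeta+1/2)}{(\zeta+1)^2}.$$

In $\operatorname{Re}\zeta>-1/2$, the only singularities of $\varphi V$ are simple poles at $k=1,2,\dots$. The residues $q_k$ are real vectors with $\|q_k\|\le e^R/(k+1)$. Put

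$$q(s)=\sum_{k=1}^N\frac{q_k}{s-k},\qquad\text{so that}\quad\sum_k\|q_k\|^2\le e^{2R}. \tag{20}$$

Let $s\in[0,N-D']$ be a noninteger. The residue theorem gives

$$\varphi(s)V(s)-q(s)=\frac1{2\pi j}\oint\frac{\varphi(\zeta)V(\zeta)}{\zeta-s}\,d\zeta,$$

where the contour bounds the strip $-1/2\le\operatorname{Re}\zeta\le N+1/2$. The horizontal sides contribute nothing, since the integrand decays exponentially.

On both vertical sides, with $\xi=\operatorname{Im}\zeta$, we have $|\sin\pi\zeta|\ge e^{\pi|\xi|}/2$ and $|\zeta|\le|\zeta+1|$. Thus $\|\varphi V\|\le4\pi e^{-\eta|\xi|}$ on the left side, and $\|\varphi V\|\le2\pi e^Re^{-2\eta|\xi|}/(N+3/2)$ on the right side. Consequently,

$$\|\varphi(s)V(s)-q(s)\|\le\frac4{\eta(s+1/2)}+\frac{e^R}{\eta(N+3/2)D'}\le\frac9{\eta(s+1)}.$$

Since $\pi s/|\sin\pi s|\ge\max(1,s)\ge(s+1)/2$, we also have $|\varphi(s)|\ge A(1/2)/(2(s+1))$. The quotient $q/\varphi$ is smooth for $s>-1/2$, because the zeros of $1/\varphi$ cancel the poles of $q$. It follows that

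$$\|q(s)/\varphi(s)-V(s)\|\le\epsilon,\qquad0\le s\le N-D'. \tag{21}$$

In particular, $\|q(0)\|\ge(1-\epsilon)A(1/2)\ge1/2$.

*Step 2: The regressor.* Cut off $q/\varphi-V$ smoothly just outside $[0,N-D']$. This gives a smooth $\tilde V$ on $\mathbb R$ that equals $q/\varphi$ on that interval, equals $V$ outside a compact set, and satisfies $\|\tilde V-V\|\le2\epsilon$.

Let $a(\tau)$ be the unit vector in the direction $\tilde V((t-\tau)/h)$. The norm $\|aa^\top-vv^\top\|$ equals the distance from $v$ to the line spanned by $a$, so it is at most $2\epsilon$.

Let the rows of $\Phi(0)$ be an orthonormal basis of $a(0)^\perp$, and solve $\dot\Phi=-\Phi\dot aa^\top$. This equation preserves $\Phi a=0$ and $\Phi\Phi^\top=I_{p-1}$. Hence $\Phi^\top\Phi=I-aa^\top$, and (14) gives

$$\int_\tau^{\tau+T}\Phi^\top\Phi\succeq(T-\lambda-2\epsilon T)I\succ\mu I. \tag{22}$$

Append zero rows if $n>p-1$. The resulting regressor is admissible and smooth, and its derivative is bounded.

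*Step 3: Hidden parameters.* Let $X$ be the real vector space of finite sums

$$g(s)=\operatorname{Re}\sum_l\beta_le^{j\phi_ls},\qquad\beta_l\in\mathbb C,\quad0\le\phi_l\le\pi,\quad S(\phi_l/h)<\infty.$$

Give it the seminorm $|g|_X=\inf\sum_l|\beta_l|S(\phi_l/h)$, where the infimum runs over such representations. Let $X_0$ be the subspace on which $g(1)=\dots=g(N)=0$.

For $g\in X_0$, put $\vartheta=gq$ and $\theta(\tau)=\vartheta((t-\tau)/h)$. The zeros of $g$ cancel the poles of $q$. Since $H/h\le N-D'$, the vector $\theta(\tau)$ is parallel to $a(\tau)$ on $[t-H,t]$. Thus $\Phi\theta=0$ there.

To bound $\|\theta\|_S$, use

$$\vartheta(s)=\sum_{k=1}^Nq_k\frac{g(s)-g(k)}{s-k},\qquad\frac{e^{j\phi s}-e^{j\phi k}}{s-k}=j\int_0^\phi e^{j\xi s}e^{j(\phi-\xi)k}d\xi.$$

With $Q(\xi)=\sum_kq_ke^{jk\xi}$, these identities give

$$\vartheta(s)=\operatorname{Re}\sum_lj\beta_l\int_0^{\phi_l}Q(\phi_l-\xi)e^{j\xi s}d\xi.$$

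Each frequency of $g$ is therefore spread only over lower frequencies. Parseval's identity and (20) give $\int_0^\pi\|Q\|\le\pi e^R$. Because $S$ is nondecreasing, $\|\theta\|_S\le\pi e^R|g|_X$. Now (19) and $\|q(0)\|\ge1/2$ yield

$$|g(0)|\le C'|g|_X,\qquad g\in X_0,\qquad C'=2\pi e^R.$$

*Step 4: Duality.* By the Hahn–Banach theorem, the functional $g\mapsto g(0)$ on $X_0$ extends to a linear functional $\ell$ on $X$ with $|\ell(g)|\le C'|g|_X$. The difference $\ell(g)-g(0)$ vanishes whenever $g(1)=\dots=g(N)=0$. It is therefore a linear combination of these $N$ values, so

$$\ell(g)=\sum_{k=0}^Nc_kg(k),\qquad c_0=1.$$

Taking $g=\operatorname{Re}(\beta e^{j\omega hs})$ and maximizing over $|\beta|=1$ proves (18). ∎

The two theorems reduce the learning problem to a classical problem about polynomials.

**Lemma 2 (Szegő).** *Every $c\in\mathcal C_N$ satisfies $\int_0^\pi\log|c(e^{j\phi})|\,d\phi\ge0$. Conversely, let $W:[0,\pi]\to(0,\infty)$ be nondecreasing, with geometric mean $\bar W=\exp(\frac1\pi\int_0^\pi\log W)$. For each $\delta>0$ there are $N$ and $c\in\mathcal C_N$ with $|c(e^{j\phi})|\le(1+\delta)W(\phi)/\bar W$ on $[0,\pi]$.*

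*Proof.* The first claim follows from Jensen's formula. For the second, extend $W$ to the left by $W(0)$. Short backward moving averages of $W$ are continuous positive minorants whose geometric means approach $\bar W$. Approximate the square of such a minorant uniformly by a positive cosine polynomial $P$. The Fejér–Riesz theorem gives $P=|b(e^{j\phi})|^2$, with $b$ a real polynomial that has no zeros in the closed unit disc. Then $|b(0)|$ is the geometric mean of $\sqrt P$. For sufficiently close approximations, $c=b/b(0)$ has the required bound. ∎

**Theorem 3 (Bode integral).** *Consider finite-valued specifications $S$.*

*(i) For each $0<\Omega<\Omega_*$ there is $C_\Omega$, depending only on $T,\mu,\Omega$, such that, in all dimensions,*

$$\int_0^\Omega\log S(\omega)\,d\omega\ge0\quad\Longrightarrow\quad C_\Omega S\text{ is attainable by learners of the form (10).}$$

*(ii) Under Assumption 2, for each $\Omega>\Omega_*$ there is $C_\Omega'$, depending only on $T,\mu,\Omega$, such that*

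$$S\text{ is attainable}\quad\Longrightarrow\quad\int_0^\Omega\log\big(C'_\Omega S(\omega)\big)\,d\omega\ge0.$$

*Proof.* Put $h=\pi/\Omega$ and let $\epsilon>0$.

For (i), the function $W(\phi)=S(\phi/h)+\epsilon$ has geometric mean at least one. Lemma 2 supplies taps with $|c(e^{j\omega h})|\le2(S(\omega)+\epsilon)$. By Theorem 1, the learner (10) meets $2\sqrt2\,C(S+\epsilon)$. Take $C_\Omega=2\sqrt2\,C$.

For (ii), apply Theorem 2 with $H=t$, at a time when $S+\epsilon$ is met. Lemma 2 then gives $\int_0^\Omega\log(C'(S+\epsilon))\ge0$. The constant $C'$ does not depend on $t$ or $\epsilon$, so monotone convergence as $\epsilon\downarrow0$ finishes the proof. ∎

**Remark 1.** Synthesis consists of one scalar spectral factorization followed by (10). There is no feedback loop whose stability must be checked. The price is a linear system of size $(N+1)p$, whose condition number is bounded independently of $N$. The integral in (10c) is a Stieltjes integral against the measured signal $x-\int f$. If $\dot\Phi$ is bounded, integration by parts makes it a bounded functional of that signal, so $x$ is never differentiated.

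**Remark 2.** The constants have not been optimized and may grow without bound as $h\to h_*$. Nothing is claimed at $h=h_*$. For any $h$ and $D$ with $G(t)\succ0$, the bound (16) holds with the computable factor $\lambda_{\min}(G(t))^{-1/2}$ in place of $C$. Particular regressors may thus permit much shorter delays. Theorem 2 limits only the guarantees that hold over the whole PE class.

**Remark 3.** Let $p\ge3$, $\mu<T/p$, and $\mu'=\mu/(1-(p-2)\mu/T)<T/2$. Then the conclusion of Theorem 2 holds for every $n\ge1$ whenever $h<h_*(T,\mu')$.

To see this, construct the $1\times2$ regressor of Step 2 for the level $\mu'$. Alternate it periodically with the coordinate rows $3,\dots,p$, giving each of these a time fraction slightly above $\mu/T$. As the period tends to zero, the window Gramians converge uniformly to block-diagonal limits. These exceed $\mu I$ by a fixed margin, because (22) is strict. The margin also allows the switches to be smoothed by scalar cutoffs. The hidden parameters, padded with zeros, remain hidden.

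By (9), $h_*(T,\mu')/h_*(T,\mu)\to1$ as $p\mu/T\to0$. The critical delay is therefore asymptotically sharp for weakly exciting single-channel regressors.

**Remark 4.** Under Assumption 2, no other number can replace $\Omega_*$ in Theorem 3. This follows by testing (i) against (ii) with $S=(e\omega/\Omega)^r$ and letting $r\to\infty$. Part (ii) also exhibits a waterbed effect. If an attainable $S$ is at most $\epsilon$ on $[0,\Omega_0]$, where $\Omega_0<\Omega_*<\Omega$, then $S(\Omega)$ is at least a constant times $\epsilon^{-\Omega_0/(\Omega-\Omega_0)}$.

## 4. Case Studies

This section computes performance limits analytically for two classes of parameters. The upper bounds hold in all dimensions. The lower bounds use Assumption 2.

### 4.1. Parameters with a bounded derivative of order $r$

For continuously differentiable $\theta$, the second expression in (11) reads

$$\rho(s)=\frac{\sin\pi s}\pi\int_0^1\sum_{k=0}^Nc_k\,\vartheta'\big((1-\lambda)s+\lambda k\big)\,d\lambda. \tag{23}$$

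Take the delayed difference $c(z)=(1-z)^{r-1}$. The inner sum is a difference of order $r-1$ with step $\lambda$, so its norm is at most $\lambda^{r-1}h^r\|\theta^{(r)}\|_\infty$. Hence $\|\rho(s)\|\le h^r\|\theta^{(r)}\|_\infty/(\pi r)$ on $[0,N+D]$. For $h>h_*$ and $t\ge(r-1+D)h$, inequality (16) gives

$$\|e_\theta(t)\|\le C\big(\sqrt D\,h^r\|\theta^{(r)}\|_\infty+2^{r-1}\|d\|_\infty\big). \tag{24}$$

For $r=2$, one delayed difference gives the second-derivative dependence found by Yuan and Zhou (2026). Each further difference gains one more derivative, with the same $C$ and $D$.

Their example has $T=2$ and $\mu=3/8$, so (9) gives $\Omega_*\approx0.80$ and $h_*\approx3.93$. Their second test parameter is

$$\theta(t)=\begin{bmatrix}0.4t+0.8\sin0.12t\\0.24t-0.6\sin0.12t\end{bmatrix},$$

for which their learner leaves a small persistent error. With $h=4$, $d=0$ and $r\ge2$, the bound (24) equals $C\sqrt D\,(0.48)^r$. Choosing $r=\lfloor t/4\rfloor-D+1$ makes the error vanish exponentially, at the cost of a growing disturbance gain.

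Other taps do better than differences. Let $K_r$ be the infimum of the constants $K$ for which some learner, from some fixed time on, guarantees $\|e_\theta(t)\|\le K\|\theta^{(r)}\|_\infty$. The guarantee must hold for $d=0$, all admissible $\Phi$, and all $r$ times continuously differentiable $\theta$.

**Corollary 1.** *Under Assumption 2, $\displaystyle\lim_{r\to\infty}K_r^{1/r}=e/\Omega_*$.*

*Proof.* A learner with constant $K$ meets $S=K\omega^r$. Theorem 3(ii) gives $C'_\Omega K\ge(e/\Omega)^r$ for every $\Omega>\Omega_*$. This proves the lower bound.

For the upper bound, fix $h>h_*$ and $\gamma>e/\pi$. The increasing function $W(\phi)=\phi/(2\sin(\phi/2))$ has geometric mean $\pi/e$. Multiply the polynomial supplied by Lemma 2 by $1-z$. This gives $a\in\mathcal C_L$, for some $L$, with $|a(e^{j\phi})|\le\gamma|\phi|$ for all real $\phi$.

Let $B(\tau)=\sum_{k>\tau}a_k$ on $[0,L]$, and $B=0$ elsewhere. Since $a(1)=0$, every continuously differentiable $g$ satisfies

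$$\sum_ka_kg(s+k)=\int B(\tau)g'(s+\tau)\,d\tau.$$

Applying this to exponentials shows that $|\mathcal FB|\le\gamma$.

For $r\ge2$, take $c=a^{r-1}$ and $N=L(r-1)$. Let $B_r$ be the convolution of $r-1$ copies of $B$. It is supported on $[0,N]$, so

$$\|B_r\|_1\le\sqrt N\|B_r\|_2\le\sqrt N\gamma^{r-2}\|B\|_2.$$

The inner sum in (23) has norm at most $\lambda^{r-1}\|B_r\|_1h^r\|\theta^{(r)}\|_\infty$. Therefore

$$\|\rho\|_{L_2[0,N+D]}\le\frac{N+D}{\pi r}\,\gamma^{r-2}\|B\|_2\,h^r\|\theta^{(r)}\|_\infty.$$

Since $(N+D)/r\le L+D$, inequality (16) gives $\limsup K_r^{1/r}\le\gamma h$. Let $\gamma\downarrow e/\pi$ and $h\downarrow h_*$. ∎

### 4.2. Band-limited parameters

Fix $0<\Omega_0<\Omega_*$. Let $\mathcal B$ consist of the parameters in (4) whose measure $m$ is supported on $[0,\Omega_0]$ and has total variation at most one. Let $E(H,\varepsilon)$ be the infimum, over learners with memory $H$, of the worst error over $t\ge H$, admissible $\Phi$, $\theta\in\mathcal B$, and $\|d\|_\infty\le\varepsilon$. Put $E(\varepsilon)=\inf_HE(H,\varepsilon)$.

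**Corollary 2.** *Under Assumption 2,*

$$\lim_{\varepsilon\to0}\frac{\log E(\varepsilon)}{\log\varepsilon}=1-\frac{\Omega_0}{\Omega_*},\qquad\lim_{H\to\infty}\frac{\log E(H,0)}H=\frac1{h_*}\log\sin\frac{\Omega_0h_*}2. \tag{25}$$

*Proof.* *Step 1: Disturbance exponent.* For $0<\varepsilon<1$, let $S_0=1$ on $[0,\Omega_0]$ and $S_0=1/\varepsilon$ beyond. For $\Omega>\Omega_0$, its geometric mean over $[0,\Omega]$ is $\varepsilon^{-\kappa}$, where $\kappa=1-\Omega_0/\Omega$.

First take $\Omega_0<\Omega<\Omega_*$ and $h=\pi/\Omega$. Lemma 2 gives taps with $|c(e^{j\omega h})|\le2\varepsilon^\kappa S_0(\omega)$. Parseval's identity then gives $\|c\|\le2\varepsilon^{\kappa-1}$. By (16) and (17), $E(\varepsilon)\le4C\varepsilon^\kappa$.

Next take $\Omega>\Omega_*$. Suppose that $\Phi\theta=0$ on $[t-H,t]$ and $\|\theta\|_{S_0}<1$. Splitting the measure at $\Omega_0$ gives $\theta=\theta_1+\theta_2$, with $\theta_1\in\mathcal B$ and $\|\theta_2\|_\infty\le\varepsilon$. The parameters $\pm\theta_1$, with disturbances $\pm\Phi\theta_2$, both produce $y=0$ on the window. Hence $\|\theta(t)\|\le E(H,\varepsilon)+\varepsilon$.

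By homogeneity, (19) holds for $S=(E(H,\varepsilon)+\varepsilon)S_0$. The proof of Theorem 2 uses only (19). Together with Lemma 2, it gives

$$C'\big(E(H,\varepsilon)+\varepsilon\big)\ge\varepsilon^\kappa\qquad\text{for every }H.$$

Since $\kappa<1$, the added $\varepsilon$ is negligible as $\varepsilon\to0$. Letting $\Omega\to\Omega_*$ from both sides proves the first limit.

*Step 2: Convergence exponent.* For $0<\delta<\pi$ and $N\ge1$,

$$\sin^N(\delta/2)\le\min_{c\in\mathcal C_N}\max_{|\phi|\le\delta}|c(e^{j\phi})|\le2\sin^N(\delta/2).$$

The lower bound holds because $z^Nc(1/z)$ is monic and the arc has logarithmic capacity $\sin(\delta/2)$ (Ransford, 1995, Chapter 5). The upper bound follows from the polynomials in Lemma 3.1 of Huang and Zhang (2026).

For $h_*<h<\pi/\Omega_0$ and large $H$, inequality (16) and identity (17) now give

$$E(H,0)\le2C\sin^{\lfloor H/h\rfloor-D}(\Omega_0h/2).$$

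For $h<h_*$, property (19) holds with $S=E(H,0)$ on $[0,\Omega_0]$ and $S=\infty$ beyond. Thus (18) gives

$$C'E(H,0)\ge\sin^{\lceil H/h\rceil+D'}(\Omega_0h/2).$$

Take logarithms, divide by $H$, and let $H\to\infty$ and then $h\to h_*$. ∎

The second rate in (25) is the classical rate for predicting a band-limited signal from samples with spacing $h_*$ (Slepian, 1978; Huang and Zhang, 2026). Here it is achieved without observing any sample of $\theta$. With $H=t$, it is the fastest exponential convergence that any learner can guarantee on $\mathcal B$ from the PE constants alone.

## 5. Conclusion

For worst-case guarantees and nondecreasing specifications, persistent excitation acts as a delay line with spacing $h_*$. Any tapped-delay predictor with a longer spacing can be realized from PE data within a constant factor. Under Assumption 2, any learner is matched within a constant factor by a predictor with a shorter spacing. A Bode integral with critical upper limit $\pi/h_*$ therefore governs the attainable accuracy, and design reduces to scalar spectral factorization.

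The exact critical delay for $n<p-1$ or $p<p_0$ remains open, as does the size of the constants near $h_*$. It would also be useful to treat specifications with notches and to find a recursive form of (10) with the low cost of a gradient law.
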